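# RANDOM POLYNOMIALS IN ORLICZ AND LORENTZ SPACES: A CRITERION FOR THE BERNOULLI DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate norms of polynomials with random signs with respect to an arbitrary system of real functions. For the uniform norm, the theorem of Bednorz and Latała splits the system into an absolutely summable part and a part on which the signs may be replaced by Gaussian variables. Kwapień asked for such a splitting in other norms, and in general it does not exist. We determine the Orlicz spaces and the Lorentz spaces $\Lambda_{W,q}$ ($W$ concave, $1\le q<\infty$) on $[0,1]$ in which it does. For a finite Young function $\Phi$ this happens exactly when $\Phi$ is equivalent at infinity to a function $\Psi$ such that $\Psi(\sqrt t)$ is log-concave. In particular, the splitting exists in $\exp L^q$, $1\le q<\infty$, if and only if $q\le2$. For the integral-uniform norms and the $L_p$-norms we obtain two-sided estimates with absolute constants.

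## 1. INTRODUCTION

Let $f=(f_1,\dots,f_n)$ be a system of real measurable functions on a probability space $(X,\mu)$. We compare the random polynomials

$$R_f=\sum_{i=1}^n r_i(\omega)f_i(x),\qquad G_f=\sum_{i=1}^n g_i(\omega)f_i(x), \tag{1}$$

where $r_i$ are independent symmetric signs and $g_i$ are independent standard Gaussian variables. Norms, the distribution function $\lambda_h(s)=\mu\{|h|>s\}$ and the decreasing rearrangement $h^*$ refer to the variable $x$. No orthogonality or normalization of the system is assumed.

Salem and Zygmund [16] found the order of $\mathsf E\|R_f\|_\infty$ for the trigonometric system. Kashin and Tzafriri [5] carried the lower estimate over to systems which are normalized in $L_2$, bounded in $L_3$ and satisfy Bessel's inequality. They also introduced the norm

$$\|h\|_{m,\infty}=\int_{X^m}\max_{j\le m}|h(x_j)|\,d\mu^m=\int_0^\infty\big(1-(1-\lambda_h(s))^m\big)\,ds. \tag{2}$$

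Grigoriev [2], [3] called it the *integral-uniform norm*, extended the estimates to it, and used it to study distributions of polynomials.

The method of [5] and [2] is to pass to Gaussian coefficients by the central limit theorem. For multiples of characters, the expected uniform norms of $R_f$ and $G_f$ are always of the same order (Marcus and Pisier [12]). For arbitrary systems they are not: $n$ disjoint indicators give the orders $1$ and $\sqrt{\log n}$. What remains true, in every Banach function lattice $Y$ and for every splitting $f=f'+f''$, is

$$\mathsf E\|R_f\|_Y\le\Big\|\sum_i|f_i'|\Big\|_Y+\sqrt{\pi/2}\;\mathsf E\|G_{f''}\|_Y. \tag{3}$$

If (3) can be reversed, the estimation of $R_f$ reduces to the Gaussian case for all systems at once. We say that $Y$ has *property* (B) with constant $K$ if every finite system in $Y$ has a splitting with

$$\Big\|\sum_i|f_i'|\Big\|_Y+\mathsf E\|G_{f''}\|_Y\le K\,\mathsf E\|R_f\|_Y. \tag{B}$$

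The weaker *property* (K) makes sense in any normed space. It asks for

$$\max_{\theta_i=\pm1}\Big\|\sum_i\theta_if_i'\Big\|_Y+\mathsf E\|G_{f''}\|_Y\le K\,\mathsf E\|R_f\|_Y. \tag{K}$$

For the uniform norm this was Talagrand's Bernoulli conjecture, proved by Bednorz and Latała [1]. In a space of finite cotype one may take $f'=0$, by a theorem of Maurey and Pisier (see [9]). The constants obtained in that way for $\|\cdot\|_p$ and $\|\cdot\|_{m,\infty}$ grow with $p$ and $m$. Kwapień asked whether all normed spaces have (K) with one constant ([1, Problem 1.3], [17, Research Problem 19.1.3]). Wu [19] has recently shown that they do not. This leaves the following question.

**Problem.** *Which of the classical function spaces have property* (K), *and which have property* (B)?

We solve the Problem for Orlicz spaces $L_\Phi[0,1]$ and for Lorentz spaces $\Lambda_{W,q}[0,1]$ with concave $W$ and $1\le q<\infty$. In these spaces the two properties coincide. For a finite Young function $\Phi$ they hold *if and only if $\Phi$ is equivalent at infinity to a function $\Psi$ for which $\log\Psi(\sqrt t)$ is concave.*

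In Section 2 we prove a version of the Bernoulli theorem for distribution functions. It gives (B) with an absolute constant for all the norms $\|\cdot\|_{m,\infty}$ and $\|\cdot\|_p$. The theorem of [1] is used there as a tool. In Section 3 we find a condition which is necessary for (K) in every rearrangement invariant space. Section 4 contains the main result, Theorem 4: in Orlicz and Lorentz spaces this condition is also sufficient. Section 5 gives examples and applications. There we show that the condition is not sufficient in all rearrangement invariant spaces, and we give a substitute for (B) which holds in every Orlicz space.

The Gaussian term in (B) is described by Talagrand's majorizing measure theorem (see [17]). Related estimates on the Gaussian side, for exponential Orlicz norms and for couplings of bounded information, are due to Weber [18] and Liu [11]. We shall not need them.

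## 2. THE LOWER ESTIMATES FOR DISTRIBUTIONS AND NORMS OF RANDOM POLYNOMIALS

A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$. The Orlicz space $L_\Phi$ carries the norm
$$\|h\|_\Phi=\inf\Big\{s>0:\int_X\Phi(|h|/s)\,d\mu\le1\Big\}.$$
By convexity, $\int\Phi(|h|)\,d\mu\le C$ with $C\ge1$ implies $\|h\|_\Phi\le C$.

Let $\mathcal L$ be the class of nondecreasing functions $\Psi:[0,\infty)\to[0,\infty)$ such that $\Psi(0)=0$ and $\log\Psi(\sqrt t)$ is concave on the interval where it is finite. These functions need not be convex. Examples are

$$t^p\ \ (p>0),\qquad e^{t^q}-1\ \ (0<q\le2),\qquad m(t-1)_+,\qquad \delta^{-1}\chi_{(1,\infty)}(t).$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\Psi\in\mathcal L$ and*

$$\mathsf P\Big\{\int_X\Psi(|R_f|)\,d\mu\le1\Big\}\ge0.9. \tag{4}$$

*Then there is a measurable splitting $f=f'+f''$ such that*

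$$\int_X\Psi\Big(c\sum_i|f_i'|\Big)d\mu\le C,\qquad \mathsf P\Big\{\int_X\Psi(c|G_{f''}|)\,d\mu\le C\Big\}\ge0.9. \tag{5}$$

For the last of the four examples, applied to $f/s$, this is a statement about the distribution function itself.

**Corollary 1.** *Let $s,\delta>0$ and $\mathsf P\{\lambda_{R_f}(s)\le\delta\}\ge0.9$. Then there is a splitting with*
$$\mu\Big\{\sum_i|f_i'|>s/c\Big\}\le C\delta,\qquad \mathsf P\{\lambda_{G_{f''}}(s/c)\le C\delta\}\ge0.9.$$

**Corollary 2.** *If a Young function $\Psi$ belongs to $\mathcal L$, then $L_\Psi(X)$ has property* (B) *with an absolute constant. The same holds for the integral-uniform norms. Thus, for all $m\ge1$ and all finite systems in $L_1(X)$,*

$$\mathsf E\|R_f\|_{m,\infty}\asymp\inf_{f=f'+f''}\Big\{\Big\|\sum_i|f_i'|\Big\|_{m,\infty}+\mathsf E\|G_{f''}\|_{m,\infty}\Big\}$$

*with absolute constants, and likewise for systems in $L_p(X)$ with the norm $\|\cdot\|_p$, $1\le p<\infty$.*

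The proofs rest on a description of the tails of Rademacher sums after an arbitrary small set of signs has been discarded. Let $B_1$ and $B_2$ be the unit balls of $\ell_1^n$ and $\ell_2^n$. Let $\mathcal T$ be the family of compact convex symmetric sets $T\subset\mathbb R^n$ with $\mathsf E\max_{t\in T}|\langle g,t\rangle|\le1$.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. For every $A\subset\{-1,1\}^n$ with $\mathsf P\{r\in A\}\ge0.9$ there is $T\in\mathcal T$ such that, for all $u\in\mathbb R^n$ and all $p\in[8,\infty]$,*

$$\mathsf P\{r\in A,\ |\langle r,u\rangle|>1\}\le e^{-p}\quad\Longrightarrow\quad u\in C_1\big(B_1+T+p^{-1/2}B_2\big). \tag{6}$$

When $A$ is the whole cube, Montgomery-Smith's theorem [13] gives (6) with $T=\{0\}$. The case $p=\infty$ is a form of the theorem of [1]. What we need is that $A$ is arbitrary and that one set $T$ serves all $p$.

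We collect the known results to be used. Put $d_q(u,v)=(\mathsf E|\langle r,u-v\rangle|^q)^{1/q}$.

**Proposition 1.** *The following statements hold with an absolute constant $C_0$.*

(i) *If $Z$ is a seminorm of $r$ or of $g$, and $\mathsf P\{Z>s\}<1/8$, then $\mathsf EZ\le2s$.*

(ii) *Let $q\ge2$. If a finite set $V\subset\mathbb R^n$ has at least $e^q$ points and their mutual $d_q$-distances are at least $d$, then $d\le C_0\,\mathsf E\max_{u\in V}|\langle r,u\rangle|$.*

(iii) *For $q\ge2$ we have $u-v\in C_0\,d_q(u,v)\,(B_1+q^{-1/2}B_2)$.*

(iv) *If $V\subset\mathbb R^n$ and $\mathsf E\sup_{u\in V}|\langle r,u\rangle|\le1$, then $V\subset C_0(B_1+T)$ for some $T\in\mathcal T$.*

Statement (i) follows from the Paley–Zygmund inequality and the estimate $\mathsf EZ^2\le2(\mathsf EZ)^2$ of [7], which passes to $g$ by the central limit theorem. Statement (ii) is Talagrand's Sudakov minoration for signs, in the form given in [8, Theorem 14]. Statement (iii) is due to Montgomery-Smith [13] and Hitczenko [4]. Statement (iv) is [1, Theorem 1.1] for $V\cup\{0\}$. The Gaussian part in that theorem then contains a point of bounded $\ell_1$-norm. We translate this point to the origin and take the closed symmetric convex hull.

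**Proof of Theorem 2.** Let $U_p$ be the set of vectors $u$ which satisfy the hypothesis of (6).

**Step 1.** Fix $p=2^k$ with $k\ge3$, and put $q=p/4$. Suppose that $V\subset U_p$ consists of $\lceil e^q\rceil$ points whose mutual $d_q$-distances are at least $3C_0$. Then

$$\mathsf P\Big\{\max_{u\in V}|\langle r,u\rangle|>1\Big\}\le\mathsf P\{r\notin A\}+|V|e^{-p}\le0.1+2e^{-6}<\frac18.$$

By (i) the expectation of this maximum is at most $2$. By (ii) it is at least $3$. So no such $V$ exists.

Hence $U_p$ has a maximal $3C_0$-separated subset $V_p$, and $|V_p|\le e^{p/4}$. Maximality and (iii) give

$$U_p\subset V_p+3C_0^2\big(B_1+2p^{-1/2}B_2\big). \tag{7}$$

**Step 2.** Now let $V=\bigcup_{k\ge3}V_{2^k}$. The exceptional event $\{r\notin A\}$ is common to all $k$, so

$$\mathsf P\Big\{\sup_{u\in V}|\langle r,u\rangle|>1\Big\}\le0.1+\sum_{k\ge3}\exp\Big(-\frac34\,2^k\Big)<\frac18.$$

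Applying (i) to the finite subsets of $V$, we get $\mathsf E\sup_{u\in V}|\langle r,u\rangle|\le2$. By (iv), $V\subset2C_0(B_1+T)$ for some $T\in\mathcal T$.

For any finite $p\ge8$ choose $k\ge3$ with $p/2<2^k\le p$. Then $U_p\subset U_{2^k}$, and (7) gives (6) with $C_1=2C_0+9C_0^2$. The case $p=\infty$ follows because $B_1+T$ is closed. $\square$

**Remark.** The map
$$(u^1,u^2,u^3,p)\mapsto\big(C_1(u^1+u^2+p^{-1/2}u^3),\,p\big)$$
is continuous on the compact metrizable space $B_1\times T\times B_2\times[8,\infty]$. It therefore has a Borel right inverse on its range. We use this inverse whenever (6) is applied at each point $x$, so all the splittings below are measurable.

**Proof of Theorem 1.**

**Step 1.** Let $A$ be the set of signs for which the event in (4) occurs, and take $T$ from Theorem 2. Put

$$M(x)=\mathsf E\,\chi_A(r)\Psi(|R_f(x)|),\qquad a(x)=\sup\{t\ge0:\Psi(t)\le e^8M(x)\}.$$

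Then $\int M\,d\mu\le1$. We fix $x$ and omit it from the notation for $M$ and $a$. By definition,

$$\Psi(t)\le e^8M\ \text{ for }t<a,\qquad \Psi(t)>e^8M\ \text{ for }t>a. \tag{8}$$

For $t>a$, Chebyshev's inequality gives

$$\mathsf P\{r\in A,\ |R_f(x)|>t\}\le M/\Psi(t)<e^{-8}. \tag{9}$$

If $a=0$, then by (9) and (6) the vectors $f(x)/t$, $t>0$, form a bounded set, so $f(x)=0$. When $a=0$ or $a=\infty$ we put $f'(x)=f(x)$ and $f''(x)=0$. At such points both integrands in (5) are at most $e^8M$.

Let $0<a<\infty$, and put $p=\log(\Psi(2a)/M)\in(8,\infty]$. By (9) and (6),

$$f(x)=2C_1a\,\big(u^1+u^2+p^{-1/2}u^3\big),\qquad u^1\in B_1,\quad u^2\in T,\quad u^3\in B_2.$$

Set $f'(x)=2C_1au^1$, $f''(x)=f(x)-f'(x)$ and $c=1/(100C_1)$. Then $c\sum_i|f_i'(x)|<a$. By (8), the first integral in (5) is at most $e^8$.

**Step 2.** Suppose that $0<a<\infty$ and $p<\infty$. We claim that

$$\Psi(t)\le M\exp(pt^2/a^2)\qquad\text{for }t\ge a. \tag{10}$$

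For $t\le2a$ this follows from $\Psi(t)\le\Psi(2a)=Me^p$. For larger $t$ consider $H(y)=\log\big(\Psi(a\sqrt y)/M\big)$. This function is concave and positive on $(1,\infty)$, so $H(y)/(y-1)$ is nonincreasing there. Since $H(4)=p$, we get $H(y)\le p(y-1)/3\le py$ for $y\ge4$. This proves (10).

**Step 3.** The event $\Omega_0=\{\max_{t\in T}|\langle g,t\rangle|\le20\}$ has probability at least $0.95$ and does not depend on $x$. Let $0<a<\infty$. The variable $\zeta=\langle g,u^3\rangle$ is Gaussian with variance at most $1$, and on $\Omega_0$

$$t:=c|G_{f''}(x)|\le a\big(0.4+0.02\,p^{-1/2}|\zeta|\big).$$

If $t<a$, then $\Psi(t)\le e^8M$. If $t\ge a$, then $p<\infty$ and $0.6\,t\le0.02\,ap^{-1/2}|\zeta|$. In this case $pt^2/a^2\le\zeta^2/4$, and (10) gives $\Psi(t)\le Me^{\zeta^2/4}$.

Since $\mathsf Ee^{\zeta^2/4}\le\sqrt2$, integration over $X$ yields

$$\mathsf E\,\chi_{\Omega_0}\int_X\Psi(c|G_{f''}|)\,d\mu\le e^8+\sqrt2.$$

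Chebyshev's inequality now gives (5) with $C=20(e^8+\sqrt2)$. $\square$

**Proof of Corollary 2.** Normalize the system by $\mathsf E\|R_f\|_\Psi=0.1$. Then (4) holds. By (5), the norm of $\sum_i|f_i'|$ is at most $C/c$, and $\|G_{f''}\|_\Psi\le C/c$ with probability at least $0.9$. Proposition 1(i) gives $\mathsf E\|G_{f''}\|_\Psi\le2C/c$. This proves (B).

It remains to compare $\|\cdot\|_{m,\infty}$ with the Orlicz norm of $\Psi_m(t)=m(t-1)_+$. The inequality
$$\max_j|h(x_j)|\le s+\sum_j(|h(x_j)|-s)_+$$
gives $\|h\|_{m,\infty}\le2\|h\|_{\Psi_m}$. Conversely, let $s>2\|h\|_{m,\infty}$. Since $1-(1-\lambda)^m\ge\frac12\min(1,m\lambda)$, formula (2) shows that $\int_0^\infty\min(1,m\lambda_h)<s$. Hence $m\lambda_h(s)<1$, and therefore $m\int_s^\infty\lambda_h<s$. This means that $\|h\|_{\Psi_m}\le s$. $\square$

**Remark.** Let $\xi_i$ be independent, with $\mathsf E\xi_i=0$, $|\xi_i|\le b$ and $\mathsf E|\xi_i|\ge1/b$. By symmetrization and the contraction principle [9], $\mathsf E\|\sum_i\xi_if_i\|\asymp\mathsf E\|R_f\|$ in every norm, with constants depending only on $b$. So Corollary 2 applies to these coefficients too.

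## 3. THE NECESSARY CONDITION

Let $Y$ be a rearrangement invariant (r.i.) space on $[0,1]$, and let $\varphi(t)=\|\chi_{[0,t]}\|_Y$ be its fundamental function. We use the following standard facts (see [10]):

- conditional expectations are contractions of $Y$;
- if $\lambda_{h_1}\le l\lambda_{h_2}$ with $l\ge1$, then $\|h_1\|_Y\le l\|h_2\|_Y$, and in particular $\varphi(t)/t$ is nonincreasing;
- $\varphi(0+)=0$ unless $Y=L_\infty$.

For $0<\delta\le1$ put

$$\gamma_\delta(t)=\sqrt{\log_+(\delta/t)},\qquad \Gamma(\delta)=\sup_{L>0}\|\min(\gamma_\delta,L)\|_Y\in(0,\infty].$$

The distribution function of $\gamma_\delta$ is $\delta e^{-s^2}$. Thus $\Gamma(\delta)$ is essentially the norm of a Gaussian function supported on a set of measure $\delta$. We say that $Y$ satisfies *condition* (N) if there is $D\ge2$ such that, for all $\delta\in(0,1]$ and $p>0$,

$$D\,\varphi(\delta e^{-p})\le\varphi(\delta)\quad\Longrightarrow\quad\Gamma(\delta)\le D\sqrt p\,\varphi(\delta). \tag{N}$$

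The condition remains true when $D$ is increased. Its hypothesis forces $e^p\ge D$.

**Theorem 3.** *If an r.i. space on $[0,1]$ has property* (K) *with a constant $K\ge1$, then it satisfies* (N) *with $D=60K$.*

**Corollary 3.** *An r.i. space $Y\ne L_\infty$ on $[0,1]$ with property* (K) *contains the closure of $L_\infty$ in $\exp L^2$.*

Indeed, $\varphi(0+)=0$, so (N) with $\delta=1$ gives $\Gamma(1)<\infty$. A bounded function $h$ with $\int e^{h^2}\le2$ satisfies $h^*\le1+\gamma_1$. Hence $\|h\|_Y\le\varphi(1)+\Gamma(1)$, and the Corollary follows.

The same space is the threshold in the theorem of Rodin and Semenov [15]. It also governs the problem of Montgomery-Smith and Semenov [14] which motivated the application in [2].

To prove Theorem 3 we test (K) on disjoint indicators, each repeated many times. The next lemma uses the standard averaging onto the diagonal.

**Lemma.** *Let an r.i. space $Y$ have property* (K) *with constant $K$. Let $e_1,\dots,e_N$ be positive multiples of the indicators of disjoint sets $I_j$ of positive measure. Let $\rho_1,\dots,\rho_N$ be independent copies of $r_1+\dots+r_k$. Then there is a partition $\{1,\dots,N\}=J'\cup J''$ such that*

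$$k\Big\|\sum_{j\in J'}e_j\Big\|_Y+\sqrt k\;\mathsf E\Big\|\sum_{j\in J''}g_je_j\Big\|_Y\le2K\,\mathsf E\Big\|\sum_{j=1}^N\rho_je_j\Big\|_Y. \tag{11}$$

**Proof.** Let $P_jh$ be the mean value of $h$ on $I_j$, multiplied by $\chi_{I_j}$. For any $h_1,\dots,h_N\in Y$, the function $\sum_j\chi_{I_j}h_j$ is the average of $(\sum_l\theta_l\chi_{I_l})(\sum_j\theta_jh_j)$ over all signs $\theta$. Applying a conditional expectation, we obtain

$$\Big\|\sum_jP_jh_j\Big\|_Y\le2^{-N}\sum_\theta\Big\|\sum_j\theta_jh_j\Big\|_Y. \tag{12}$$

Apply (K) to the system $f_{j,i}=e_j$, where $j\le N$ and $i\le k$. Write $P_jf'_{j,i}=\alpha_{j,i}e_j$, so that $P_jf''_{j,i}=(1-\alpha_{j,i})e_j$. Put

$$\alpha_j=\sum_i\alpha_{j,i},\qquad \sigma_j=\Big(\sum_i(1-\alpha_{j,i})^2\Big)^{1/2}.$$

Use (12) first with $h_j=\sum_if'_{j,i}$, and then with the independent symmetric functions $h_j=\sum_ig_{j,i}f''_{j,i}$. This gives

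$$\Big\|\sum_j\alpha_je_j\Big\|_Y+\mathsf E\Big\|\sum_j\sigma_jg_je_j\Big\|_Y\le K\,\mathsf E\Big\|\sum_j\rho_je_j\Big\|_Y.$$

Let $J'=\{j:\alpha_j\ge k/2\}$. For $j\notin J'$ the Cauchy–Schwarz inequality gives $\sigma_j\ge\sqrt k/2$, and (11) follows. $\square$

**Proof of Theorem 3.** Let $\eta=1/(20K)$, and suppose that $60K\varphi(\delta e^{-p})\le\varphi(\delta)$. Then $p>1$, so $k:=\lceil2p/\eta^2\rceil\le3p/\eta^2$. Divide $[0,\delta)$ into $N$ equal intervals, and let $e_j$ be their indicators.

**Step 1.** Let $\nu$ be the proportion of indices $j$ with $|\rho_j|>\eta k$. By Hoeffding's inequality, $\mathsf E\nu\le2e^{-\eta^2k/2}\le2e^{-p}$. Also $\varphi(\delta\nu)\le(1+\nu e^p)\varphi(\delta e^{-p})$. Therefore

$$\mathsf E\Big\|\sum_j\rho_je_j\Big\|_Y\le\eta k\varphi(\delta)+k\,\mathsf E\varphi(\delta\nu)\le\eta k\varphi(\delta)+3k\varphi(\delta e^{-p})\le4\eta k\varphi(\delta).$$

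So the right-hand side of (11) is at most $\frac25k\varphi(\delta)$. Since $\varphi(\delta/2)\ge\varphi(\delta)/2$, we cannot have $|J'|\ge N/2$. Thus $|J''|>N/2$, and the function $h_N=\sum_{j\in J''}g_je_j$ satisfies

$$\mathsf E\|h_N\|_Y\le\tfrac25\sqrt k\,\varphi(\delta).$$

**Step 2.** The inequality $(s+y)^2/2\le s^2+y^2$ gives $\mathsf P\{|g_1|>s\}\ge e^{-s^2}/\sqrt2$ for $s\ge0$. Fix $L$. By the Glivenko–Cantelli theorem, with probability tending to one as $N\to\infty$,

$$\lambda_{h_N}(s)\ge\tfrac14\,\delta e^{-s^2}\qquad\text{for all }s\in[0,L].$$

On this event $\|\min(\gamma_\delta,L)\|_Y\le4\|h_N\|_Y$. Letting $N\to\infty$ and then $L\to\infty$, we get

$$\Gamma(\delta)\le\tfrac85\sqrt k\,\varphi(\delta)\le60K\sqrt p\,\varphi(\delta).\qquad\square$$

## 4. THE CRITERION FOR ORLICZ AND LORENTZ SPACES

Let $1\le q<\infty$. Let $W$ be continuous, concave and nondecreasing on $[0,1]$, with $W(0)=0$ and $W(1)=1$. The Lorentz space $\Lambda_{W,q}$ is defined by the norm

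$$\|h\|^q=\int_0^1h^*(t)^q\,dW(t)=\int_0^\infty W(\lambda_h(s))\,d(s^q). \tag{13}$$

The integral-uniform norm corresponds to $q=1$ and $W(t)=1-(1-t)^m$.

**Theorem 4.** *Let $Y$ be an Orlicz space $L_\Phi[0,1]$ with a finite Young function $\Phi$, or a Lorentz space $\Lambda_{W,q}[0,1]$ as above. Then* (B), (K) *and* (N) *are equivalent. For $Y=L_\Phi$ they are also equivalent to each of the following conditions.*

(a) *There is $D\ge2$ such that, for all sufficiently large $t$ and all $s\ge1$,*
$$\frac{\Phi(st)}{\Phi(t)}\le\Big(\frac{\Phi(Dt)}{\Phi(t)}\Big)^{D^2s^2}.$$

(b) *There are $\Psi\in\mathcal L$ and $D'\ge1$ such that $\Phi(t)\le\Psi(t)\le\Phi(D't)$ for all sufficiently large $t$.*

**Proof.** Clearly (B) implies (K), and (K) implies (N) by Theorem 3. Steps 1–3 complete the proof for Orlicz spaces. Steps 4–6 complete it for Lorentz spaces.

**Step 1.** We show that (N) implies (a). Suppose that $\Phi(t)\ge1$, and put

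$$\delta=\frac1{\Phi(t)},\qquad p=\log\frac{\Phi(Dt)}{\Phi(t)}.$$

Then $\varphi(\delta)=1/t$ and $\varphi(\delta e^{-p})=1/(Dt)$. By (N), $\Gamma(\delta)\le D\sqrt p/t$.

For every $\sigma>0$ we have $\Gamma(\delta)\ge\sigma\varphi(\delta e^{-\sigma^2})$. The choice $\sigma=Ds\sqrt p$ gives $st\,\varphi(\delta e^{-\sigma^2})\le1$. This means that $\Phi(st)\,\delta e^{-\sigma^2}\le1$, which is (a).

**Step 2.** We show that (a) implies (b). Let (a) hold for $t\ge t_0$, where $\Phi(t_0)>0$. Put $\Psi(0)=0$, and for $y>0$ define

$$\log\Psi(y)=\inf_{t\ge t_0}\Big[\log\Phi(t)+\frac{D^2y^2}{t^2}\log\frac{\Phi(Dt)}{\Phi(t)}\Big].$$

Each bracket is a nondecreasing affine function of $y^2$, so $\Psi\in\mathcal L$. Each bracket is at least $\log\Phi(y)$: for $y\le t$ by monotonicity, and for $y\ge t$ by (a). Hence $\Phi\le\Psi$. For $y\ge t_0$ the choice $t=Dy$ gives $\Psi(y)\le\Phi(D^2y)$.

**Step 3.** We show that (b) implies (B). There is $b\ge0$ such that
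$$\Phi(t)\le\Psi(t)+b,\qquad \Psi(t)\le\Phi(D't)+b\qquad\text{for all }t\ge0.$$
Normalize the system by $\mathsf E\|R_f\|_\Phi=1/(10D')$. Then (4) holds for the function $\Psi/(1+b)\in\mathcal L$. Theorem 1 gives (5) with $\Phi$ in place of $\Psi$ and $C(1+b)+b$ in place of $C$. Property (B) follows as in the proof of Corollary 2.

**Step 4.** Now let $Y=\Lambda_{W,q}$ satisfy (N). We may assume that $D\ge e^8$. Here $\varphi=W^{1/q}$. Put $\delta_{-1}=\delta_0=1$. For $j\ge1$ choose $\delta_j$ with $\varphi(\delta_j)=D^{-j}$, and put $p_j=\log(\delta_{j-1}/\delta_j)$. Then $p_j\ge8$, and (N) gives $\Gamma(\delta_{j-1})\le\sqrt{p_j}\,D^{2-j}$. By (13) and a change of variable,

$$\int_0^\infty W\big(\delta_{j-1}e^{-p_js^2/2}\big)\,d(s^q)=\Big(\frac2{p_j}\Big)^{q/2}\Gamma(\delta_{j-1})^q\le2^{q/2}D^{(2-j)q}. \tag{14}$$

Normalize the system by $\mathsf E\|R_f\|_Y=1$, and put $\beta_j=1+10\,\mathsf ER_f^*(\delta_j)$. For every $h\in Y$,

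$$\|h\|_Y^q\ge\sum_{j\ge1}h^*(\delta_j)^q\big(W(\delta_j)-W(\delta_{j+1})\big)\ge\frac12\sum_{j\ge1}h^*(\delta_j)^qD^{-jq}.$$

Minkowski's inequality therefore gives

$$\sum_{j\ge1}\beta_j^qD^{-jq}\le21^q. \tag{15}$$

**Step 5.** Let $A_j$ be the set of signs for which $R_f^*(\delta_j)\le\beta_j$. Its probability is at least $0.9$, and $\lambda_{R_f}(\beta_j)\le\delta_j$ on it. Let $T_j\in\mathcal T$ correspond to $A_j$ by Theorem 2. Put

$$\pi_j(x)=\mathsf P\{r\in A_j,\ |R_f(x)|>\beta_j\}.$$

Then $\int\pi_j\,d\mu\le\delta_j$, and hence $\mu\{\pi_j>e^{-p_j}\}\le\delta_{j-1}$.

Let $X_j$ be the set of points $x$ for which $j$ is the least index with $\pi_j(x)\le e^{-p_j}$. Since $\delta_j\to0$, these disjoint sets cover almost all of $[0,1]$. Moreover $\mu X_j\le\delta_{j-2}$, so

$$\|\chi_{X_j}\|_Y\le D^{2-j}. \tag{16}$$

For $x\in X_j$ put $p(x)=\log(1/\pi_j(x))\in[p_j,\infty]$. By (6),

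$$f(x)=C_1\beta_j\big(u^1(x)+u^2(x)+p(x)^{-1/2}u^3(x)\big),\qquad u^1\in B_1,\quad u^2\in T_j,\quad u^3\in B_2.$$

Set $f'=C_1\beta_ju^1$ on $X_j$, and $f''=f-f'$. Then on $X_j$

$$\sum_i|f_i'|\le C_1\beta_j,\qquad |G_{f''}|\le C_1\beta_j\big(Z_j+|h_j|\big), \tag{17}$$

where
$$Z_j=\max_{t\in T_j}|\langle g,t\rangle|,\qquad h_j(x)=\chi_{X_j}(x)\,p(x)^{-1/2}\langle g,u^3(x)\rangle.$$

**Step 6.** Since $\mathsf EZ_j\le1$, the equivalence of Gaussian moments [9] bounds $\mathsf EZ_j^q$ by a constant depending only on $q$. For $s\ge\sqrt2$ and $x\in X_j$,

$$\mathsf P\{|h_j(x)|>s\}\le e^{-p(x)s^2/2}\le\pi_j(x)\,e^{-p_j(s^2/2-1)}.$$

Integration in $x$ gives $\mathsf E\lambda_{h_j}(s)\le\delta_{j-1}e^{-p_js^2/2}$ for these $s$. For $s<\sqrt2$ we use $\lambda_{h_j}(s)\le\mu X_j$. By the concavity of $W$, together with (13), (14) and (16),

$$\mathsf E\|h_j\|_Y^q\le\int_0^\infty W\big(\mathsf E\lambda_{h_j}(s)\big)\,d(s^q)\le2^{q/2+1}D^{(2-j)q}. \tag{18}$$

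The function $W$ is subadditive, so (13) implies $\|h\|_Y^q\le\sum_j\|h\chi_{X_j}\|_Y^q$ for every $h$. Combining this with (16)–(18), we obtain

$$\Big\|\sum_i|f_i'|\Big\|_Y^q+\mathsf E\|G_{f''}\|_Y^q\le C(q,D)\sum_{j\ge1}\beta_j^qD^{-jq}.$$

By (15), property (B) holds with a constant depending only on $q$ and $D$. $\square$

## 5. SOME EXAMPLES AND APPLICATIONS

**Corollary 4.** *Let $1\le q<\infty$. The space $\exp L^q[0,1]$ has properties* (B) *and* (K) *if $q\le2$, and has neither if $q>2$. A Lorentz space $\Lambda_{W,q}[0,1]$ with $\varphi(t)\asymp\log^{-\alpha}(e/t)$, $\alpha>0$, has both properties if $\alpha>1/2$, and has neither otherwise.*

**Proof.** The first assertion follows from Corollaries 2 and 3. For the second, put $L=\log(e/\delta)$. Then
$$\Gamma(\delta)^q\asymp\int_0^\infty(L+s^2)^{-\alpha q}\,d(s^q).$$
For $\alpha\le1/2$ this is infinite, so (N) fails. For $\alpha>1/2$ we get $\Gamma(\delta)\asymp\sqrt L\,\varphi(\delta)$. If $D$ is large, the hypothesis of (N) forces $p\ge L$, so (N) holds. $\square$

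**Remark.** The criterion is not just a restriction on growth. The function
$$\Phi(t)=t+\sum_{k\ge1}k!\,(t-k!)_+$$
satisfies $\Phi(t)\le t+2t^2$, so $L_2\subset L_\Phi$. It is affine on $[(k-1)!,k!]$, with slope at most $3(k-1)!$. For $t=k!/D$ and $k\ge2D$ this gives $\Phi(Dt)/\Phi(t)\le2D$, while $\Phi(2Dt)/\Phi(t)\ge k/3$. So (a) fails, and $L_\Phi$ does not have (K).

**Remark.** The splitting in Corollary 2 cannot be chosen independently of $m$. Otherwise the r.i. norm $\sum_jj^{-2}\|\cdot\|_{m_j,\infty}$ with $m_j=2^{j^2}$ would have (B). For this norm $\varphi(0+)=0$ and $\Gamma(1)=\infty$, contrary to Theorem 3.

Theorem 4 does not extend to all r.i. spaces.

**Proposition 2.** *For $2<q<\infty$ the weak space $L_{q,\infty}[0,1]$ satisfies* (N) *but does not have property* (K).

**Proof.** We use the quasi-norm $\|h\|=\sup_ss\lambda_h(s)^{1/q}$, which is equivalent to an r.i. norm. Condition (N) holds because $\Gamma(\delta)\asymp\delta^{1/q}\asymp\varphi(\delta)$.

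Let $N=k^2$ and $\tau_j=(2N)^{-j}$. Take disjoint intervals $I_{j,l}$ of length $\tau_j$, where $1\le j\le2^N$ and $1\le l\le N$. Put $e_{j,l}=\tau_j^{-1/q}\chi_{I_{j,l}}$. We claim that

$$\Big\|\sum_{j,l}a_{j,l}e_{j,l}\Big\|^q\le2\max_j\sum_l|a_{j,l}|^q. \tag{19}$$

Let the maximum equal $1$, and fix $s>0$. A row $j$ with $\tau_j\ge s^{-q}$ contributes nothing to the distribution function at $s$. The first remaining row, say $j_0$, contributes at most $s^{-q}$ by Chebyshev's inequality. The later rows have total measure at most $\tau_{j_0}<s^{-q}$. This proves (19).

Let $\rho_{j,l}$ be independent copies of $r_1+\dots+r_k$. Since $\mathsf E\exp(\rho_{j,l}^2/4k)\le\sqrt2$, Jensen's inequality gives
$$\mathsf E\max_j\sum_l\rho_{j,l}^2\le4k\log\big(2^N2^{N/2}\big)\le5kN.$$
Also $|\rho_{j,l}|^q\le k^{q-2}\rho_{j,l}^2$. If (K) held, the right-hand side of (11) would thus be $O\big((k^{q-1}N)^{1/q}\big)=O(k^{1+1/q})$.

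If $J'$ contains a whole row, the left-hand side of (11) is at least of order $kN^{1/q}=k^{1+2/q}$. Otherwise $J''$ meets all $2^N$ rows, and the left-hand side is at least of order
$$\sqrt k\;\mathsf E\max_{j\le2^N}|g_j|\asymp k^{3/2}.$$
Since $q>2$, both cases are impossible for large $k$. $\square$

We do not decide here whether $L_{q,\infty}$ has (K) for $1<q\le2$.

Even when (B) fails in an Orlicz space, Theorem 2 determines the norm of $R_f$. The splitting then has to depend on the probability level. For $T\in\mathcal T$, $x\in X$ and $0<\tau<1$ put

$$H_T(x,\tau)=\min\Big\{s\ge0:\ f(x)\in s\Big(B_1+T+\big(\log\tfrac e\tau\big)^{-1/2}B_2\Big)\Big\}.$$

**Theorem 5.** *For every Young function $\Phi$ and every finite system in $L_\Phi(X)$, with absolute constants,*
$$\mathsf E\|R_f\|_\Phi\asymp\inf_{T\in\mathcal T}\|H_T\|_{L_\Phi(X\times(0,1))}.$$

**Proof.** Let $\mathsf E\|R_f\|_\Phi=0.1$. Let $A$ be the set of signs for which $\|R_f\|_\Phi\le1$, and take $T$ from Theorem 2. Put $\pi(x,s)=\mathsf P\{r\in A,\ |R_f(x)|>s\}$. If $\tau\ge e^8\pi(x,s)$, then (6) with $p=8+\log(1/\tau)$ gives $H_T(x,\tau)\le C_1s$. So the set $\{\tau:H_T(x,\tau)>C_1s\}$ has measure at most $e^8\pi(x,s)$. Integrating against $d\Phi(s)\,d\mu(x)$, we get $\iint\Phi(H_T/C_1)\le e^8$. Hence $\|H_T\|_\Phi\le e^8C_1$.

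Conversely, let $T\in\mathcal T$ and $\|H_T\|_\Phi\le1$. Let $A$ be the set of signs for which $\max_{t\in T}|\langle r,t\rangle|\le30$. The expectation of this maximum is at most $\sqrt{\pi/2}$, so $\mathsf P\{r\in A\}\ge0.95$. The definition of $H_T$ and Hoeffding's inequality give

$$\mathsf P\{r\in A,\ |R_f(x)|>33H_T(x,\tau)\}\le2e^{-2\log(e/\tau)}\le\tau.$$

Thus the decreasing rearrangement of $\chi_A(r)|R_f(x)|$ in the variable $\omega$ is at most $33H_T(x,\cdot)$. It follows that
$$\mathsf E\,\chi_A(r)\int_X\Phi(|R_f|/33)\,d\mu\le1.$$
Therefore $\|R_f\|_\Phi\le660$ with probability at least $0.9$, and Proposition 1(i) completes the proof. $\square$

The splitting passes from polynomials to series.

**Corollary 5.** *Let $Y$ be one of the spaces in Theorem 4, let it satisfy* (N), *and let $f_1,f_2,\ldots\in Y$. Then $\sup_n\mathsf E\|\sum_{i\le n}r_if_i\|_Y<\infty$ if and only if there is a splitting $f_i=f_i'+f_i''$ with*
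$$\sum_{i=1}^\infty|f_i'|\in Y,\qquad \sup_n\mathsf E\Big\|\sum_{i\le n}g_if_i''\Big\|_Y<\infty.$$

**Proof.** Sufficiency follows from (3). For necessity, apply (B) to the first $n$ functions, and extend the first part $f'^{(n)}$ of the splitting by zeros. The sequence $f'^{(n)}$ is bounded in $L_1([0,1]\times\mathbb N)$. By Komlós' theorem [6], suitable convex combinations of its tails converge almost everywhere to some $f'$.

For $n\ge l$, both quantities
$$\Big\|\sum_{i\le l}|f_i'^{(n)}|\Big\|_Y,\qquad \mathsf E\Big\|\sum_{i\le l}g_i\big(f_i-f_i'^{(n)}\big)\Big\|_Y$$
are bounded independently of $l$ and $n$; for the second one we use Jensen's inequality. These bounds survive convex combinations. By the Fatou property of $Y$ they hold for $f'$, and we may let $l\to\infty$. $\square$

Our last application concerns operators. Let $U$ be a bounded operator from $Y$ to a Banach space, and let $q\ge2$. Denote by $C_q^r(U)$, $C_q^g(U)$ and $\pi_{q,1}(U)$ the least constants in the estimates of $(\sum_i\|Uf_i\|^q)^{1/q}$ by $\mathsf E\|R_f\|_Y$, $\mathsf E\|G_f\|_Y$ and $\max_\theta\|\sum_i\theta_if_i\|_Y$ respectively. Talagrand proved that

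$$C_q^r(U)\le C\max\{C_q^g(U),\ \pi_{q,1}(U)\} \tag{20}$$

for operators on $\ell_\infty^N$ (see [17, Section 19.1]). Wu [19] showed that no absolute constant works for general domains. It is known that (K) implies (20): apply the triangle inequality to $Uf_i=Uf_i'+Uf_i''$. Corollary 2 and Theorem 4 therefore give the following result.

**Corollary 6.** *Inequality* (20) *holds with an absolute constant for operators defined on $L_\Psi(X)$, where $\Psi\in\mathcal L$ is a Young function, and on the spaces $(L_1(X),\|\cdot\|_{m,\infty})$. In particular, it holds for operators on $\exp L^2$. With a constant depending on the space, it holds on every space in Theorem 4 which satisfies* (N).
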